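\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{method}{Method}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\begin{document}

\title{Steepest descent method for multicriteria optimization on Riemannian manifolds under hidden quasi-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multicriteria steepest descent method with Armijo's rule on a complete Riemannian manifold. The known full convergence theorems for quasi-convex objectives require quasi-convexity in the very metric that defines the method. We remove this requirement. If a continuously differentiable objective is quasi-convex near an accumulation point for some other metric, some affine connection or some $C^2$ coordinates, then the whole sequence converges to a Pareto critical point. The method need not know this hidden geometry, and no curvature bound, Lipschitz gradient or \L ojasiewicz inequality is assumed. We also give conditions under which an accumulation point exists. The result is false for $C^1$ coordinates.
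\end{abstract}
{\bf Key words:} Steepest descent, Pareto optimality, Full convergence, Hidden quasi-convexity, Variable metric, Riemannian manifolds.

\section{Introduction}
Let $(M,g)$ be a complete Riemannian manifold and let $F:M\to\R^m$ be continuously differentiable. We are concerned with the problem
\begin{equation}\label{eq:mp}
\min_{p\in M}F(p),
\end{equation}
where $\R^m$ carries the componentwise order $\preceq$, and with the steepest descent iteration
\[
p^{k+1}=\exp_{p^k}(t_kv^k),\qquad k=0,1,\ldots,
\]
where $t_k$ is given by Armijo's rule. For $M=\R^n$ this method is due to Fliege and Svaiter \cite{FS}, who showed that its accumulation points are Pareto critical. Convergence of the whole sequence needs more structure. In the Euclidean case it was obtained from convexity by Burachik et al.\ \cite{BGIS} for $m=1$ and by Gra\~na Drummond and Svaiter \cite{GS} for vector problems, and from quasi-convexity by Kiwiel and Murty \cite{KM} for $m=1$.

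Bento, Ferreira and Oliveira \cite{BFO} introduced the Riemannian method. Their main theorem says that $\{p^k\}$ converges to a Pareto critical point if $F$ is quasi-convex for $g$, the curvature of $g$ is nonnegative, and the set
\begin{equation}\label{eq:U}
U:=\{p\in M: F(p)\preceq F(p^k),\ k=0,1,\ldots\}
\end{equation}
is nonempty. Ferreira, Louzeiro and Prudente \cite[Theorem 15]{FLP} allowed any lower curvature bound. Wang, Wang and Li \cite{WWL}, extending the scalar result of \cite{LWWY}, proved convergence with no curvature bound, provided that there is an accumulation point around which $F$ is quasi-convex for $g$. This is the closest result to ours that we know of. A different route goes through \L ojasiewicz-type inequalities \cite{AMA,WWL}, but these can fail even for convex functions \cite{BDLM}.

In all these quasi-convex results one metric plays two roles: it defines the method, and it defines quasi-convexity. This is a real restriction. A standard motivation for Riemannian optimization is that a suitable metric may turn a nonconvex problem into a convex one \cite{CFLN}. To benefit from the above theorems, however, one has to find that metric and compute its geodesics. Variable metric quasi-Fej\'er theory \cite{CV} does not remove the restriction, since it needs summable bounds on the growth of the metric from one iterate to the next. Work on hidden convexity, such as \cite{FHH}, treats convex functions in unknown coordinates, but its aim is complexity bounds.

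In this paper we separate the two roles. Our main result, Theorem~\ref{th:main}, says that {\it $\{p^k\}$ converges as soon as it has an accumulation point near which $F$ is quasi-convex in some geometry, which may be unrelated to $g$}. Unlike the hypotheses of \cite{BFO,FLP,WWL}, this condition on $F$ is invariant under smooth changes of variables. To our knowledge the result is new even for the classical gradient method in $\R^n$. Theorem~\ref{th:global} is a global version, in which $F$ is quasi-convex for a complete metric $h$ and $U\ne\emptyset$. It gives convergence in three cases:
\begin{itemize}
\item $U$ is compact, and $g$ is arbitrary;
\item the curvature of $h$ is bounded below, and $g=h$ outside a compact set;
\item $h$ is Euclidean, and $g$ is any uniformly equivalent metric with bounded first derivatives.
\end{itemize}
The second case contains the main theorem of \cite{BFO}.

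The difficulty is that, with two geometries, the usual quasi-Fej\'er inequality acquires an error of first order in the step length. Step lengths are square summable, but in general not summable. We show that the errors cancel: they are governed by an area swept by the iterates, and this area can be bounded even when the length cannot.

Sections~\ref{sec:pre} and \ref{sec:prob} contain the geometric background and the definition of hidden quasi-convexity. Section~\ref{sec:met} recalls the method, and the convergence theorems are proved in Section~\ref{sec:conv}. The examples in Section~\ref{sec:ex} illustrate their scope and their limits.

\section{Preliminaries on Riemannian geometry}\label{sec:pre}
In this section we fix the notation and collect the geometric facts that we need; see \cite{CE} for background.

Throughout, $M$ is a connected $n$-dimensional manifold, and all metrics and connections are smooth. The symbols $\langle\,,\rangle$, $\|\cdot\|$, $\grad$ and $\exp$ refer to a fixed complete metric $g$. Objects associated with a second metric $h$ carry the letter $h$. In a Euclidean space we write $x\cdot y$ and $|x|$.

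In a chart we identify points with their coordinates and denote by $G(x)$ the matrix of $g$. On a set where $G$, $G^{-1}$ and the first derivatives of $G$ are bounded, so are the Christoffel symbols. The geodesic equation then gives a constant $C$ such that
\begin{equation}\label{eq:exp}
|\exp_xw-x|\le C\|w\|,\qquad |\exp_xw-x-w|\le C\|w\|^2,
\end{equation}
whenever the geodesic $\exp_x(tw)$, $t\in[0,1]$, stays in that set.

\begin{theorem}\label{th:top}
Let $h$ be a complete metric with sectional curvature at least $-\kappa^2$, $\kappa>0$. Let $\gamma$ be a minimal $h$-geodesic from $p$ to $q$, and let $w\in T_pM$ satisfy $h(w,\gamma'(0))\ge0$. Then
\[
\cosh\big(\kappa\, d_h(\exp^h_pw,q)\big)\le\cosh\big(\kappa\, d_h(p,q)\big)\cosh\big(\kappa\|w\|_h\big).
\]
\end{theorem}
\begin{proof}
This is Toponogov's hinge comparison \cite[Chapter 2]{CE}, combined with the hyperbolic law of cosines for an angle of at most $\pi/2$.
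\end{proof}

The next definition keeps only the first-order properties of the map $(p,q)\mapsto\exp_p^{-1}q$. It involves no metric.

\begin{definition}
A regular kernel on an open set $V\subset M$ is a $C^1$ map $\eta:V\times V\to TM$ such that, for all $p,q\in V$, we have $\eta(p,q)\in T_pM$ and $\eta(p,p)=0$, and the differential of $\eta(p,\cdot)$ at $p$ is the identity of $T_pM$.
\end{definition}

\section{The multicriteria problem}\label{sec:prob}
In this section we recall the solution concepts for \eqref{eq:mp} and introduce our hypothesis on $F=(f_1,\ldots,f_m)$.

For $x,y\in\R^m$ we write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\prec y$ if $x_i<y_i$ for all $i$. A point $p$ is {\it weak Pareto optimal} if no $q$ satisfies $F(q)\prec F(p)$. It is {\it Pareto critical} if no $w\in T_pM$ satisfies $dF(p)w\prec0$. Neither notion depends on the metric.

We call $F$ {\it convex} (respectively {\it quasi-convex}) {\it for $h$} if each $f_i\circ\gamma$ is convex (respectively quasi-convex) for every $h$-geodesic $\gamma:[0,1]\to M$. In both cases $F(\gamma(1))\preceq F(\gamma(0))$ implies $F(\gamma(t))\preceq F(\gamma(0))$ for all $t\in[0,1]$. Hence
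\begin{equation}\label{eq:qc}
F(\gamma(1))\preceq F(\gamma(0))\quad\Longrightarrow\quad dF(\gamma(0))\gamma'(0)\preceq0.
\end{equation}

\begin{definition}\label{def:hid}
The function $F$ has hidden quasi-convexity at $\bar p$ if there is a regular kernel $\eta$ on a neighborhood $V$ of $\bar p$ such that
\begin{equation}\label{eq:hid}
F(q)\preceq F(p)\quad\Longrightarrow\quad dF(p)\,\eta(p,q)\preceq0,\qquad p,q\in V.
\end{equation}
\end{definition}

With an arbitrary $\eta$, condition \eqref{eq:hid} is a form of quasi-invexity, a notion that goes back to Hanson \cite{H}. Some regularity of $\eta$ is essential for us; see Subsection~\ref{ex:c1}.

\begin{proposition}\label{pr:hid}
Each of the following implies that $F$ has hidden quasi-convexity at $\bar p$:
\begin{itemize}
\item[i)] for some affine connection, for instance that of any metric $h$, each $f_i$ is quasi-convex along the geodesic segments contained in a neighborhood of $\bar p$;
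\item[ii)] $F=H\circ\Phi$ near $\bar p$, where $\Phi$ is a $C^2$ map into $\R^l$ with $d\Phi(\bar p)$ surjective, and $H$ is $C^1$ with quasi-convex components on a ball centered at $\Phi(\bar p)$.
\end{itemize}
\end{proposition}
\begin{proof}
In case i, let $\eta(p,\cdot)$ be the local inverse of the exponential map of the connection at $p$. For $V$ small this is a regular kernel, and \eqref{eq:hid} follows as \eqref{eq:qc} did. In case ii, complete the components of $\Phi$ to a $C^2$ chart $\Psi$ and put $\eta(p,q)=d\Psi(p)^{-1}(\Psi(q)-\Psi(p))$. This is a regular kernel, and $dF(p)\eta(p,q)=dH(\Phi(p))(\Phi(q)-\Phi(p))$. So \eqref{eq:hid} follows from \eqref{eq:qc} applied to $H$ along a straight segment.
\end{proof}

\section{Steepest descent method for multicriteria problems}\label{sec:met}
In this section we recall the method of \cite{BFO}, which we leave unchanged. The {\it steepest descent direction} $v(p)$ is the unique minimizer over $T_pM$ of
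\[
v\longmapsto\max_{1\le i\le m}\langle\grad f_i(p),v\rangle+\tfrac12\|v\|^2 .
\]

\begin{method}[Steepest descent method with Armijo rule]\label{met}
\hfill

\noindent{\sc Initialization.} Choose $\beta\in(0,1)$ and $p^0\in M$, and let $k=0$.\\
{\sc Stop criterion.} Stop if $p^k$ is Pareto critical.\\
{\sc Iterative step.} Let $v^k=v(p^k)$, and let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\ldots\}$ with
\[
F(\exp_{p^k}(tv^k))\preceq F(p^k)+\beta t\,dF(p^k)v^k .
\]
Put $p^{k+1}=\exp_{p^k}(t_kv^k)$, increase $k$ by one and return to the stop criterion.
\end{method}

\begin{proposition}\label{pr:BFO}
The direction $-v(p)$ is a convex combination of those gradients $\grad f_i(p)$ for which $\langle\grad f_i(p),v(p)\rangle$ is largest. Method~\ref{met} is well defined, $F(p^{k+1})\preceq F(p^k)$ for all $k$, and every accumulation point of $\{p^k\}$ is Pareto critical.
\end{proposition}
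\begin{proof}
See \cite[Sections 4 and 5.1]{BFO}. Neither convexity nor curvature is used there.
\end{proof}

A finite run ends at a Pareto critical point, so we assume that $\{p^k\}$ is infinite. We write $s_k:=t_k\|v^k\|$ and define $U$ by \eqref{eq:U}.

\begin{lemma}\label{lem:basic}
The following statements hold:
\begin{itemize}
\item[i)] every accumulation point of $\{p^k\}$ lies in $U$;
\item[ii)] if $U\neq\emptyset$, then $\sum_ks_k^2<\infty$;
\item[iii)] if $dF(p^k)w\preceq0$, then $\langle v^k,w\rangle\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Item i follows from the monotonicity of $\{F(p^k)\}$, and item iii from the representation of $v^k$ in Proposition~\ref{pr:BFO}. The inner product of that representation with $v^k$ gives $\max_i\langle\grad f_i(p^k),v^k\rangle=-\|v^k\|^2$. Hence $\beta s_k^2\le\beta t_k\|v^k\|^2\le f_1(p^k)-f_1(p^{k+1})$, and item ii follows by summation.
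\end{proof}

\section{Convergence analysis}\label{sec:conv}
In this section we first prove an inequality for finite sequences in a Euclidean space, which takes the place of the law of cosines in \cite{BFO}. We then deduce full convergence in the presence of an accumulation point, and finally give conditions for such a point to exist.

\subsection{A substitute for the quasi-Fej\'er inequality}\label{sub:key}
Define the constants
\[
\delta:=5^{-n}/32,\qquad K:=42\cdot252^n,\qquad\varepsilon_n:=\delta/(3K).
\]
In this subsection $B$ is a subset of an $n$-dimensional Euclidean space $E$. For each $q\in B$ we are given an $\varepsilon_n$-Lipschitz map $e_q:B\to E$ with $e_q(q)=0$. We are also given points $x_0,\ldots,x_N\in B$, with increments $\Delta_k:=x_{k+1}-x_k$, and numbers $\mu_k\ge|\Delta_k|^2$. We put
\[
\sigma_k(q):=\Delta_k\cdot\big(q-x_k+e_q(x_k)\big)+\mu_k,\qquad q\in B,
\]
and we assume that
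\begin{equation}\label{eq:fut}
\sigma_k(x_j)\ge0,\qquad 0\le k<j\le N.
\end{equation}

An {\it interval} is a range of indices $J=[a,b]$ with $0\le a\le b\le N$. Its {\it steps} are the indices $k$ with $a\le k<b$, and $\sum_J$ denotes summation over them. We write $\mu(J)=\sum_J\mu_k$, and similarly for other weights. We also put
\[
x(J):=x_b-x_a,\qquad D(J):=\diam\{x_a,\ldots,x_b\},\qquad S_q(J):=\sum\nolimits_J\sigma_k(q).
\]
The central quantity is
\[
A(J):=\sup\Big\{\Big|\sum\nolimits_J\Delta_k\cdot\big(e(x_k)-e(x_a)\big)\Big|\ :\ e:B\to E\text{ is $1$-Lipschitz}\Big\}.
\]
It plays the role of the area between the polygon $x_a,\ldots,x_b$ and its chord. The idea of controlling line integrals by such second-order remainders, and not by length, comes from the integration theories of Young \cite{Y} and Lyons \cite{L}.

Clearly $A(J)\le D(J)\sum_J|\Delta_k|$, and $A(J)=0$ if $J$ has at most one step. If $J$ is cut into consecutive intervals $J_l=[a_l,a_{l+1}]$, then adding and subtracting $e(x_{a_l})$ on $J_l$ gives
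\begin{equation}\label{eq:split}
A(J)\le\sum_lA(J_l)+\sum_l|x(J_l)|\,|x_{a_l}-x_a|.
\end{equation}
We call $J$ {\it tame} if
\[
\varepsilon_nA(J')\le\delta\big(|x(J')|^2+\mu(J')\big)\qquad\text{for every interval }J'\subset J.
\]
Subintervals of tame intervals are tame. In the end all intervals will turn out to be tame.

\begin{lemma}\label{lem:tame}
If $J=[a,b]$ is tame and $q\in B$, then
\begin{align}
\Big|\sum\nolimits_J\Delta_k\cdot e_q(x_k)\Big|&\le\delta\big(|x_a-q|\,|x(J)|+|x(J)|^2+\mu(J)\big),\label{eq:E1}\\
S_q(J)&\le\tfrac58|x_a-q|^2-\tfrac38|x_b-q|^2+\tfrac74\mu(J).\label{eq:E2}
\end{align}
In particular, if $S_q(J)\ge0$, then
\begin{equation}\label{eq:E3}
|x_b-q|^2\le2|x_a-q|^2+5\mu(J).
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:E1} is at most $|e_q(x_a)|\,|x(J)|+\varepsilon_nA(J)$. Since $|e_q(x_a)|\le\delta|x_a-q|$ and $J$ is tame, \eqref{eq:E1} follows. Its right side is at most $4\delta(|x_a-q|^2+|x_b-q|^2)+\delta\mu(J)$, because $|x(J)|\le|x_a-q|+|x_b-q|$. Moreover,
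\[
2\sum\nolimits_J\Delta_k\cdot(q-x_k)=|x_a-q|^2-|x_b-q|^2+\sum\nolimits_J|\Delta_k|^2.
\]
As $|\Delta_k|^2\le\mu_k$ and $\delta\le1/32$, we obtain \eqref{eq:E2}, and hence \eqref{eq:E3}.
\end{proof}

The next lemma is the main step. It rests on the observation that two later points control the variation of the earlier ones in the direction joining them, and that at most $n$ independent directions can be gained in this way. An induction on directions is also used, for self-contracted curves, by Stepanov and Teplitskaya \cite{ST}.

\begin{lemma}\label{lem:area}
If $J$ is tame, then $A(J)\le2\cdot252^n\big(D(J)^2+\mu(J)\big)$.
\end{lemma}
\begin{proof}
For $0\le r\le n$ put $\lambda_r:=4\delta(5^r-1)\le1/8$ and $K_r:=2\cdot252^{n-r}$. We prove the following statement by downward induction on $r$.

\smallskip
\noindent$(H_r)$ {\it Let $J$ be tame and let $R=D(J)$. Let $\pi$ be the orthogonal projection onto an $r$-dimensional subspace $L$, and let $\nu_k\ge0$ be weights such that
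\begin{equation}\label{eq:ctrl}
|\pi x(J')|\le\nu(J')+\lambda_r|x(J')|\qquad\text{for every interval }J'\subset J.
\end{equation}
Then $A(J)\le K_r\big(R^2+R\nu(J)+\mu(J)\big)$.}

\smallskip
The lemma is $(H_0)$ with $\nu_k=0$. For $r=n$, condition \eqref{eq:ctrl} gives $|\Delta_k|\le2\nu_k$. Thus $A(J)\le2R\nu(J)$, and $(H_n)$ holds.

Let $r<n$, assume $(H_{r+1})$, and put $c:=21K_{r+1}\ge42$. Since $K_r=12c$, it suffices to show that the hypotheses of $(H_r)$ imply
\begin{equation}\label{eq:ind}
A(J)\le c\big(2R^2+12R\nu(J)+\mu(J)\big).
\end{equation}
We do so by induction on the number of steps of $J=[i,j]$. If $R=0$, then $A(J)=0$, so let $R>0$.

\smallskip
{\it Step 1: an initial part on which one more direction is controlled.} Suppose that there are indices $i\le l<l'\le j$ with $\dist(x_{l'}-x_l,L)\ge R/4$. Choose such a pair with $l$ largest, and put
\[
P:=[i,l],\qquad Q:=[l+1,j],\qquad q:=x_{l'},\qquad q':=x_l,\qquad w:=(q-q')/R.
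\]
By \eqref{eq:fut}, the numbers $\sigma_k(q)$ and $\sigma_k(q')$ are nonnegative for every step $k$ of $P$. For these steps let $\omega_k:=(\sigma_k(q)+\sigma_k(q')+\mu_k)/R$. For every interval $J'\subset P$ we have
\[
R\,w\cdot x(J')=S_q(J')-S_{q'}(J')-\sum\nolimits_{J'}\Delta_k\cdot e_q(x_k)+\sum\nolimits_{J'}\Delta_k\cdot e_{q'}(x_k).
\]
By \eqref{eq:E1}, each of the last two sums has absolute value at most $\delta(2R|x(J')|+\mu(J'))$. Therefore
\begin{equation}\label{eq:w}
|w\cdot x(J')|\le\omega(J')+4\delta|x(J')|.
\end{equation}
Also, \eqref{eq:E2} applied to $q$ and $q'$ gives $R\,\omega(P)\le2R^2+5\mu(P)$.

Let $\pi'$ be the orthogonal projection onto the span of $L$ and $w$. Since $|w|\le1$ and $|w-\pi w|\ge1/4$, this span has dimension $r+1$, and
\[
|\pi'y|\le|\pi y|+4|(w-\pi w)\cdot y|\le5|\pi y|+4|w\cdot y|,\qquad y\in E.
\]
Note that $5\lambda_r+16\delta=\lambda_{r+1}$. By \eqref{eq:ctrl} and \eqref{eq:w}, statement $(H_{r+1})$ applies to $P$ with the weights $5\nu_k+4\omega_k$. As $D(P)\le R$, it yields
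\begin{equation}\label{eq:P}
A(P)\le K_{r+1}\big(9R^2+5R\nu(P)+21\mu(P)\big)\le c\big(R^2+R\nu(J)+\mu(P)\big).
\end{equation}
If there is no pair $l,l'$ as above, put $P:=[i,i]$ and $Q:=J$. Then \eqref{eq:P} is trivial. In both cases
\begin{equation}\label{eq:thin}
\dist(x(J'),L)<R/4\qquad\text{for every interval }J'\subset Q.
\end{equation}

{\it Step 2: cutting the remaining part.} Let $Q_0$ be the longest initial subinterval of $Q$ with $D(Q_0)\le R/2$; it may have no steps. If it does not end at $j$, skip one step and repeat the construction on what remains. This gives intervals $Q_0,\ldots,Q_T$ separated by $T$ skipped steps.

For $t<T$, the interval $Q_t$ extended by the following step contains an interval $J'$ with $|x(J')|>R/2$. By \eqref{eq:thin} we have $|\pi x(J')|>R/4$, and then \eqref{eq:ctrl} gives $\nu(J')\ge R/8$. The extended intervals have no step in common, so
\begin{equation}\label{eq:T}
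TR\le8\nu(J).
\end{equation}
Each $Q_t$ has fewer steps than $J$, because $D(Q_t)<R$. The induction hypothesis \eqref{eq:ind} therefore gives
\begin{equation}\label{eq:Q}
A(Q_t)\le c\big(R^2/2+6R\nu(Q_t)+\mu(Q_t)\big).
\end{equation}

{\it Step 3: summation.} We have cut $J$ into at most $2T+3$ pieces, namely $P$, the intervals $Q_t$, and single steps. Combining \eqref{eq:split}, \eqref{eq:P} and \eqref{eq:Q}, and then using \eqref{eq:T}, we get
\begin{align*}
A(J)&\le(2T+3)R^2+c\big(R^2+R\nu(J)\big)+c\big((T+1)R^2/2+6R\nu(J)\big)+c\mu(J)\\
&\le(3+3c/2)R^2+(16+11c)R\nu(J)+c\mu(J).
\end{align*}
Since $c\ge42$, this implies \eqref{eq:ind}.
\end{proof}

\begin{proposition}\label{pr:key}
In the setting of this subsection, let $q\in B$ satisfy $\sigma_k(q)\ge0$ for $0\le k<N$. Then
\[
|x_N-q|^2\le2|x_0-q|^2+5\sum_{k=0}^{N-1}\mu_k.
\]
\end{proposition}
\begin{proof}
We claim that every interval $J=[i,j]$ satisfies
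\begin{equation}\label{eq:boot}
A(J)\le K\big(|x(J)|^2+\mu(J)\big).
\end{equation}
Granted this, $[0,N]$ is tame and the result is \eqref{eq:E3}.

The claim is trivial if $J$ has at most one step. Let $J$ be longer, and assume \eqref{eq:boot} for all its proper subintervals. For $J^-=[i,j-1]$ we have $|x(J^-)|^2\le2|x(J)|^2+2\mu_{j-1}$. Hence, by \eqref{eq:split},
\[
A(J)\le A(J^-)+|\Delta_{j-1}|\,|x(J^-)|\le(2K+2)\big(|x(J)|^2+\mu(J)\big).
\]
Since $(2K+2)\varepsilon_n\le\delta$, the interval $J$ is tame. By \eqref{eq:fut} we may apply \eqref{eq:E3} to the point $x_j$ on each interval $[i,b]\subset J$. This gives $|x_b-x_j|^2\le2|x(J)|^2+5\mu(J)$, and so $D(J)^2\le8|x(J)|^2+20\mu(J)$. Lemma~\ref{lem:area} now yields
\[
A(J)\le2\cdot252^n\big(8|x(J)|^2+21\mu(J)\big),
\]
which implies \eqref{eq:boot}.
\end{proof}

\subsection{Full convergence}
We can now prove our main result. Recall that $g$ is any complete metric and that $F$ is only assumed to be $C^1$.

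\begin{theorem}\label{th:main}
Let $\bar p$ be an accumulation point of the sequence $\{p^k\}$ generated by Method~\ref{met}. If $F$ has hidden quasi-convexity at $\bar p$, then the whole sequence converges to $\bar p$, and $\bar p$ is Pareto critical.
\end{theorem}
\begin{proof}
Criticality is part of Proposition~\ref{pr:BFO}. By Lemma~\ref{lem:basic}, $\bar p\in U$ and $\sum_ks_k^2<\infty$. Let $\eta$ and $V$ be as in Definition~\ref{def:hid}. Take a smooth chart inside $V$ with $\bar p=0$ and $G(0)=\Id$, and define
\[
e_q(x):=G(x)\eta(x,q)-(q-x).
\]
This map is $C^1$ in $(x,q)$, and $e_q(q)=0$. Differentiating $\eta(x,x)=0$ gives $\partial_x\eta(0,0)=-\Id$, so $\partial_xe_q(x)$ vanishes at $x=q=0$. Hence there is $\rho>0$ such that the ball $B=\{|x|\le2\rho\}$ lies in the chart and $e_q$ is $\varepsilon_n$-Lipschitz on $B$ for every $q\in B$.

Since $s_k\to0$, there is $k_0$ such that the geodesic from $p^k$ to $p^{k+1}$ stays in $B$ whenever $k\ge k_0$ and $|p^k|\le\rho$. Consider such a $k$, and let $q\in B$ satisfy $F(q)\preceq F(p^k)$. By \eqref{eq:hid} and item iii of Lemma~\ref{lem:basic},
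\[
t_kv^k\cdot\big(q-p^k+e_q(p^k)\big)=t_k\langle v^k,\eta(p^k,q)\rangle\ge0.
\]
The vectors $q-x+e_q(x)$ are bounded for $x,q\in B$. So \eqref{eq:exp} gives a constant $C_1$, independent of $k$ and $q$, such that $\mu_k:=C_1s_k^2$ satisfies
\begin{equation}\label{eq:adm}
|p^{k+1}-p^k|^2\le\mu_k,\qquad(p^{k+1}-p^k)\cdot\big(q-p^k+e_q(p^k)\big)+\mu_k\ge0.
\end{equation}
In particular, \eqref{eq:adm} holds when $q=0$ and when $q$ is a later iterate lying in $B$.

For each $a\ge k_0$ with $p^a\in B$, put
\[
r_a:=\Big(2|p^a|^2+5C_1\sum_{k\ge a}s_k^2\Big)^{1/2}.
\]
Suppose that $r_a\le\rho$. We claim that $p^b$ lies in the ball $\{|x|\le r_a\}$ for all $b\ge a$. This is clear for $b=a$. If it holds for $a,\ldots,b$, then $p^a,\ldots,p^{b+1}$ lie in $B$. By \eqref{eq:adm}, Proposition~\ref{pr:key} applies to these points with $q=0$, and gives $|p^{b+1}|\le r_a$. The claim follows. Since $\bar p=0$ is an accumulation point, $r_a$ takes arbitrarily small values. Therefore $p^k\to\bar p$.
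\end{proof}

\begin{remark}
Case i of Proposition~\ref{pr:hid} with $h=g$ recovers, for Method~\ref{met}, the quasi-convex convergence theorem of \cite{WWL}. Note also that the proof of $p^k\to\bar p$ uses only the monotonicity of $\{F(p^k)\}$, Lemma~\ref{lem:basic} and \eqref{eq:exp}. It therefore applies to any choice of directions, steplengths and retraction with these properties.
\end{remark}

\subsection{Existence of an accumulation point}
In this subsection we return to the hypothesis $U\neq\emptyset$ of \cite{BFO}. The Euclidean case needs the following auxiliary fact. Its proof uses a finite net of directions, a device from the theory of self-contracted curves; see \cite{DDD}, and \cite{MP} for the underlying width argument.

\begin{lemma}\label{lem:net}
For all $n\ge0$ and $c\in(0,1]$ there is $\tau=\tau(n,c)\in(0,c]$ with the following property. Let $N\ge1$, and let $x_0,\ldots,x_N$, $u_0,\ldots,u_{N-1}$ be vectors of an $n$-dimensional Euclidean space with $|x_{k+1}-x_k|\le1$, $|u_k|\le1$ and
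\begin{equation}\label{eq:n1}
u_k\cdot(x_j-x_k)\ge c-\tau(j-k),\qquad0\le k<j\le N.
\end{equation}
Then $u_k\cdot(x_k-x_0)+c\ge\tau N$ for some $k<N$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ take $\tau=c/2$, so that \eqref{eq:n1} cannot hold. Let $n\ge1$ and $\theta:=\tau(n-1,c)$. Let $m_0$ bound the cardinality of the $\theta/4$-separated subsets of the unit ball, and put $\lambda:=\theta/(16m_0)$. Fix a finite $\lambda\theta/4$-dense subset $W$ of the closed ball of radius $2$, and put
\[
\Gamma:=1+32(\#W+1)/\theta,\qquad\tau:=\min\{\theta/2,\ \Gamma^{-\#W-1}\}.
\]
Suppose that the conclusion fails, that is,
\begin{equation}\label{eq:n2}
u_k\cdot(x_0-x_k)>c-\tau N,\qquad0\le k<N.
\end{equation}

Call $[a,b]$, $a<b$, {\it flat} if some unit vector $\xi$ satisfies $|u_k\cdot\xi|\le\theta/2$ for $a\le k<b$. On a flat interval, projecting all vectors onto $\xi^\perp$ changes $u_k\cdot(x_j-x_k)$ by at most $\theta|j-k|/2$. So the induction hypothesis applies to the projections, and it gives
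\begin{equation}\label{eq:n3}
u_k\cdot(x_k-x_a)+c\ge\theta(b-a)/2\qquad\text{for some step $k$ of }[a,b].
\end{equation}
Starting at $0$, cut $[0,N]$ into consecutive {\it blocks}, each being the shortest non-flat interval with its left endpoint. A flat remainder may be left at the end.

Let $[a,b]$ be a block, of length $\ell=b-a$. It has a step $k^*$ with $u_{k^*}\cdot(x_{k^*}-x_a)+c\ge\theta\ell/4$. Indeed, take $k^*=a$ if $\ell=1$, and apply \eqref{eq:n3} to $[a,b-1]$ otherwise. Let the pair $(z,\zeta)$ be either $(x_0,\tau N)$ or $(x_j,\tau(j-a))$ with $j\ge b$. By \eqref{eq:n1} and \eqref{eq:n2}, $u_k\cdot(z-x_k)\ge c-\zeta$ for $a\le k<b$. Hence $y:=z-x_a$ satisfies
\[
u_{k^*}\cdot y\ge\theta\ell/4-\zeta,\qquad u_k\cdot y\ge-\ell-\zeta\quad(a\le k<b).
\]
Fix a maximal $\theta/4$-separated subset $Z$ of $\{u_a,\ldots,u_{b-1}\}$. As the block is not flat, $|u\cdot y|\ge\theta|y|/4$ for some $u\in Z$. Thus
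\[
\sum_{u\in Z}u\cdot y\ge\theta|y|/4-2m_0(\ell+\zeta).
\]
Give the block a {\it label} $w\in W$ within distance $\lambda\theta/4$ of $u_{k^*}+\lambda\sum_{u\in Z}u$. The label does not depend on $(z,\zeta)$, and the preceding inequalities give
\begin{equation}\label{eq:n4}
w\cdot(z-x_a)\ge\theta\ell/8-2\zeta.
\end{equation}

Let the blocks with label $w$ start at $a_1<\dots<a_t$ and have total length $\ell_w$. Apply \eqref{eq:n4} to the $i$-th of them, with $z=x_{a_{i+1}}$ if $i<t$ and with $z=x_0$ if $i=t$. Summing, we get $w\cdot(x_0-x_{a_1})\ge\theta\ell_w/8-4\tau N$, whence
\begin{equation}\label{eq:n5}
\ell_w\le(32/\theta)(a_1+\tau N).
\end{equation}
If there is a flat remainder $[a,N]$, give it a label of its own. Adding \eqref{eq:n2} and \eqref{eq:n3} gives $a\ge|x_0-x_a|\ge\theta(N-a)/2-\tau N$, so \eqref{eq:n5} holds for this label too.

Let the labels make their first appearances at $0=b_1<\dots<b_r$, where $r\le\#W+1$, and put $b_{r+1}=N$. Only the first $i$ labels occur before $b_{i+1}$, so \eqref{eq:n5} gives $b_{i+1}+\tau N\le\Gamma(b_i+\tau N)$. Therefore $N+\tau N\le\Gamma^r\tau N\le N$, a contradiction.
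\end{proof}

\begin{theorem}\label{th:global}
Let $F$ be quasi-convex for a complete metric $h$ on $M$, let $\{p^k\}$ be generated by Method~\ref{met} in the metric $g$, and let $U\ne\emptyset$. Then $\{p^k\}$ converges to a Pareto critical point in each of the following cases:
\begin{itemize}
\item[a)] $U$ is compact;
\item[b)] the sectional curvature of $h$ is bounded below, and $g=h$ outside a compact set;
\item[c)] $(M,h)$ is the Euclidean space $\R^n$, and $G$, $G^{-1}$ and the first derivatives of $G$ are bounded.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:hid} and Theorem~\ref{th:main}, it suffices to find an accumulation point. Suppose that there is none, so that $\{p^k\}$ eventually leaves every compact set. Fix $z\in U$ and recall that $\sum_ks_k^2<\infty$. The closed sets $\Omega_k:=\{p:F(p)\preceq F(p^k)\}$ decrease to $U$, and each contains all $h$-geodesic segments between its points.

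\smallskip
{\it Case a.} Take an $h$-sphere $\Sigma$ centered at $z$, so large that it misses $U$. For large $k$, an $h$-geodesic from $z$ to $p^k$ meets $\Sigma$. The compact sets $\Omega_k\cap\Sigma$ are thus nonempty and decreasing. Hence $U\cap\Sigma\ne\emptyset$, a contradiction.

\smallskip
{\it Case b.} Here we argue as in \cite[Lemma 14]{FLP}. Let $-\kappa^2<0$ bound the curvature of $h$ from below. For large $k$ the $k$-th step takes place where $g=h$. By \eqref{eq:qc}, item iii of Lemma~\ref{lem:basic} and Theorem~\ref{th:top},
\[
\cosh\big(\kappa\,d_h(p^{k+1},z)\big)\le\cosh\big(\kappa\,d_h(p^k,z)\big)\cosh(\kappa s_k).
\]
Since $\cosh(\kappa s_k)\le e^{\kappa^2s_k^2/2}$, the distances $d_h(p^k,z)$ are bounded, a contradiction.

\smallskip
{\it Case c.} Given an index $a$ and $\rho>0$, let $B=\{x:|x-p^a|\le2\rho\}$, and let $E$ be $\R^n$ with the inner product $x^{\top}G(p^a)y$. Its norm is equivalent to $|\cdot|$, uniformly in $a$. For $x,q\in B$ put
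\[
e_q(x):=\big(G(p^a)^{-1}G(x)-\Id\big)(q-x).
\]
Then $e_q(q)=0$, and the Lipschitz constant of $e_q$ on $B\subset E$ is $O(\rho)$, uniformly in $a$ and $q$. Fix $\rho$ so that this constant is at most $\varepsilon_n$. The inner product in $E$ of a vector $w$ with $q-x+e_q(x)$ equals $w^{\top}G(x)(q-x)$. So, as in the proof of Theorem~\ref{th:main}, \eqref{eq:adm} holds in $E$ whenever $p^k\in B$ and $q\in B\cap\Omega_k$. The constant $C_1$ is independent of $a$, since \eqref{eq:exp} holds on all of $\R^n$.

Let $a$ be so large that $|p^{k+1}-p^k|\le\rho$ for $k\ge a$. Let $b>a$ be the first index with $|p^b-p^a|\ge\rho$, and let $q$ be the point of the convex set $\Omega_b$ nearest to $p^a$ in the standard norm. Then $p^a,\ldots,p^b$ and $q$ lie in $B$. Proposition~\ref{pr:key} gives
\[
\rho\le|p^a-q|+|p^b-q|\le C_2|p^a-q|+C_2\Big(\sum_{k\ge a}s_k^2\Big)^{1/2},
\]
with $C_2\ge1$ independent of $a$. Put $c:=1/(4C_2)$. For all large $a$ it follows that $|p^a-q|\ge2c\rho$. By the characterization of projections, the vector $u=(q-p^a)/|q-p^a|$ satisfies, for the standard inner product,
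\[
u\cdot(y-p^a)\ge2c\rho,\qquad y\in\Omega_b.
\]
Repeat the construction with $b$ in place of $a$, and so on. This gives indices $a_0<a_1<\cdots$ and unit vectors $u_l$. The points $x_l:=p^{a_l}/(2\rho)$ and $z':=z/(2\rho)$ satisfy
\[
|x_{l+1}-x_l|\le1,\qquad u_l\cdot(x_j-x_l)\ge c\quad(j>l),\qquad u_l\cdot(z'-x_l)\ge c.
\]
By Lemma~\ref{lem:net}, for every $N$ there is $l$ with
\[
\tau N\le u_l\cdot(x_l-x_0)+c\le u_l\cdot(z'-x_0)\le|z'-x_0|.
\]
This is impossible for large $N$.
\end{proof}

\begin{corollary}
If, in Theorem~\ref{th:global}, $F$ is convex for $h$, then $\{p^k\}$ converges to a weak Pareto optimal point.
\end{corollary}
\begin{proof}
Let $\bar p$ be the limit, and suppose that $F(q)\prec F(\bar p)$. An $h$-geodesic $\gamma:[0,1]\to M$ from $\bar p$ to $q$ satisfies $dF(\bar p)\gamma'(0)\preceq F(q)-F(\bar p)\prec0$. This contradicts the criticality of $\bar p$.
\end{proof}

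\section{Examples}\label{sec:ex}
In this section we first describe two situations that the quasi-convex theorems of \cite{BFO,FLP,WWL} do not cover. We then show that two natural extensions of our theorems are false.

\subsection{Curved solution sets and unbounded curvature}
In Euclidean $\R^3$ let $F(x,y,z)=H(x^2+y^2,z)$, where $H:\R^2\to\R^m$ is $C^1$ and quasi-convex. By Proposition~\ref{pr:hid} and Theorem~\ref{th:main}, every run with an accumulation point off the $z$-axis converges. If $m=1$ and $(1,0)$ is the only minimizer of $H$, the minimizers of $F$ form a circle. So $F$ is not quasi-convex for the Euclidean metric near any of them.

On $\R^2$ let $g=dx^2+\phi(x)^2dy^2$, where $\phi$ is smooth, $1\le\phi\le2$ and $|\phi'|\le1$. Case c of Theorem~\ref{th:global} applies to this metric. Its curvature $-\phi''/\phi$ can be made to tend to $-\infty$ along a sequence of points at any prescribed speed.

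\subsection{Coordinates of class $C^1$ do not suffice}\label{ex:c1}
We show that Theorem~\ref{th:main} fails if $C^2$ is replaced by $C^1$ in item ii of Proposition~\ref{pr:hid}. Let $M$ be the Euclidean plane and $m=1$. For $k\ge k_0$, where $k_0\ge16$ will be taken large, put
\[
a_k=\frac1{k\ln k},\qquad p^k=(x_k,y_k)=\big(\sin\ln\ln\ln k,\ (-1)^ka_k\big),\qquad b_k=\frac{x_k-x_{k+1}}{y_k-y_{k+1}}.
\]
Since $|x_k-x_{k+1}|\le a_k/\ln\ln k$, we have $b_k\to0$ and $|p^k-p^{k+1}|^2\le5a_k^2$.

Define an odd function $\varphi'$ as follows. It equals $a_k+a_{k+1}$ at $a_k$ and $10(k+1)a_k$ at the midpoint of $[a_{k+1},a_k]$. It is affine between consecutive points of this kind, and constant on $[a_{k_0},\infty)$. Then $\varphi'$ is continuous, because $(k+1)a_k\to0$, and it is positive on $(0,\infty)$. Its primitive $\varphi$ is therefore even, $C^1$ and quasi-convex. Using $a_k-a_{k+1}\ge a_k/(k+1)$, we find
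\[
\varphi'(y_k)=y_k-y_{k+1},\qquad\varphi(y_k)-\varphi(y_{k+1})\ge5a_k^2.
\]
Take a smooth function $\chi$ supported in the unit disc with $\chi(0)=1$. Take radii $r_k\in(0,1]$ such that the discs of center $p^k$ and radius $r_k$ are disjoint. For $p=(x,y)$ put
\[
\psi(p)=y+\sum_{k\ge k_0}b_k\,(x-x_k)\,\chi\big((p-p^k)/r_k\big).
\]
The terms have disjoint supports and $C^1$ norms $O(|b_k|)$, so $\psi$ is $C^1$. For $k_0$ large we have $|\grad\psi-(0,1)|\le1/2$, and $\Phi(p)=(x,\psi(p))$ is a $C^1$ diffeomorphism of $\R^2$. The function $f=\varphi\circ\psi$ is quasi-convex in the coordinates $\Phi$. Since $\psi(p^k)=y_k$ and $\grad\psi(p^k)=(b_k,1)$,
\[
\grad f(p^k)=p^k-p^{k+1},\qquad f(p^k)-f(p^{k+1})\ge|\grad f(p^k)|^2.
\]
Thus, for every $\beta$, Method~\ref{met} started at $p^{k_0}$ always accepts the unit step and generates $\{p^k\}$. This sequence accumulates at every point of $[-1,1]\times\{0\}$.

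\begin{remark}
The kernel $d\Phi(p)^{-1}(\Phi(q)-\Phi(p))$ is continuous and has all the required properties except differentiability in $p$. So first-order agreement of the two geometries is not enough for convergence. Moreover, for the quasi-convex function $\varphi$ on $\R$ the method generates $\{y_k\}$, and $\sum_k|y_{k+1}-y_k|=\infty$. So Theorem~\ref{th:main} cannot be obtained by bounding the length of the trajectory.
\end{remark}

\subsection{Two metrics on the hyperbolic plane}
Case c of Theorem~\ref{th:global} does not extend to all metrics $h$ with curvature bounded below. On $M=\{(x,y):y>0\}$ take
\[
g=\frac{dx^2+dy^2}{y^2},\qquad h=\frac{(dx+dy)^2+dy^2}{y^2},\qquad f(x,y)=x+y.
\]
The metric $h$ is the pullback of $g$ under $(x,y)\mapsto(x+y,y)$, so both metrics are complete with curvature $-1$. The abscissa is monotone along $g$-geodesics, so $f$ is quasi-convex for $h$. Both metrics are invariant under the transitive group of maps $(x,y)\mapsto(\lambda x+b,\lambda y)$, $\lambda>0$. Hence they are uniformly equivalent, and $\nabla^hg$ is bounded.

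The steepest descent direction at $(x,y)$ is $-y^2(1,1)$. The $g$-geodesic with this velocity runs down the circle centered at $(x+y,0)$, with polar angle in $[3\pi/4,\pi)$. Along this arc the abscissa minus the ordinate is nondecreasing. So the iterates $p^k=(x_k,y_k)$ satisfy $f(p^k)>x_k-y_k\ge x_0-y_0$, and $U$ contains the nonempty set $\{f\le x_0-y_0\}$. But $f$ has no critical point, so $\{p^k\}$ has no accumulation point.

\section{Final remarks}
We have shown that, once there is an accumulation point, full convergence of the steepest descent method does not depend on which geometry makes the objective quasi-convex. The relation between the two geometries matters only in preventing escape to infinity, and the last example shows that it does matter there.

Two questions are not settled here. The first is whether case c of Theorem~\ref{th:global} extends to every $h$ of nonnegative curvature. The second is which regularity of the hidden coordinates, between $C^1$ and $C^2$, is the exact threshold for Theorem~\ref{th:main}.

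\end{document}
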